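# On the worst-case performance of the maximum outlet concentration rule in water utilization systems with multiple contaminants

Claude

*Autonomous unpublished manuscript*

**Abstract**

With several contaminants, the necessary conditions of Savelski and Bagajewicz (Chem. Eng. Sci. 58 (2003) 5349) place only some components at their maximum outlet concentration. This paper determines what is lost by designing as if all of them were there, which takes one linear program. Loads are fixed, fresh water is pure and all connections are allowed. Suppose that each process has one limiting flowrate for all contaminants, and that no inlet limit exceeds $\gamma<1$ times the outlet limit. Over all such plants, the worst-case ratio of the resulting consumption to the global minimum is exactly $h(\gamma)=\sum_{q\ge0}\max\{0,1-q(1-\gamma)\}$. For $\gamma\le3/5$, no polynomial-time procedure guarantees a smaller constant ratio unless P = NP. For larger $\gamma$, under the same assumption, none improves it by more than a factor $e/2$. In these two statements the number of contaminants is part of the input. For general data the worst-case ratio of the linear program is exactly $2\kappa$, where $\kappa$ bounds the ratio of key to non-key component base fresh water.

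*Keywords:* Water minimization; Water networks design; Key component; Approximation algorithms

## 1. Introduction

Refineries and process plants save fresh water by feeding the effluent of one operation to another. Takama et al. (1980) posed the choice of these connections as an optimization problem, and Wang and Smith (1994) gave it the form used here. For one contaminant the problem is settled. Savelski and Bagajewicz (2000) showed that the outlets can be taken at their maximum concentrations, which removes the bilinear terms and leaves a linear program (LP).

Savelski and Bagajewicz (2003) sought the same conditions for several contaminants, as the basis of a robust procedure with a guaranteed outcome. They obtained monotonicity for a key component and maximum outlet concentration for at least one component. The other concentrations remain unknown, so the problem stays nonconvex. Spatial branch and bound (Karuppiah and Grossmann, 2006) certifies optimality but has no polynomial time bound. The fast alternative is to treat *every* outlet concentration as if it were at its maximum. Linear models of this kind go back to Doyle and Smith (1997), and Yang and Grossmann (2013) gave conditions on the optimal network under which such targets are exact. We know of no earlier error bound for them that depends on the data alone and is independent of the size of the plant.

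Performance guarantees are scarce in process systems engineering (Letsios et al., 2020). The closest ones concern the pooling problem, which is NP-hard (Alfaki and Haugland, 2013). Dey and Gupte (2015) obtained for it a ratio that grows linearly with the number of outputs, and a nearly matching hardness result. These results concern profit on a prescribed three-layer network. In the water problem every connection is allowed, and errors can accumulate along reuse chains of any length.

*This paper finds the exact worst-case ratio of the LP. It also shows that, for limiting data with inlet limits at most 3/5 of the outlet limits and arbitrarily many contaminants, no polynomial-time procedure has a better one unless P = NP.*

The problem and a few definitions come first. Two guarantees follow, each with plants showing that it is sharp. The limit on all polynomial-time procedures is proved next, and a published example closes the discussion.

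## 2. Problem statement

A plant has $n$ processes and $m$ contaminants. Process $j$ has a load $L_j$, an inlet limit $a_j$ and an outlet limit $b_j$, all nonnegative vectors in $\mathbb R^m$. Vector inequalities are componentwise. We assume $a_j\le b_j$, $L_j\ne0$, and $L_{js}=0$ whenever $b_{js}=0$.

A *network* consists of nonnegative flows $F_{ij}$ from $i$ to $j$, fresh water intakes $w_j$ and discharges $d_j$, with
$$F_j=w_j+\sum_iF_{ij}=d_j+\sum_kF_{jk}>0.\tag{1}$$
Put $P_{ji}=F_{ij}/F_j$ and $u_j=L_j/F_j$. The network is *feasible* if there are outlet concentrations $c_j\ge0$ with
$$c_j^{\rm in}=\sum_iP_{ji}c_i\le a_j,\qquad c_j=c_j^{\rm in}+u_j\le b_j.\tag{2}$$
Its consumption is $W=\sum_jw_j=\sum_jd_j$, and $W^*$ is the infimum of $W$ over feasible networks. Loops are allowed. A local recycle $F_{jj}$ can always be deleted, since this preserves all outlets and can only lower $c_j^{\rm in}$.

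Adding (2) over the contaminants gives a positive vector $y$ with $Py<y$. Hence $P$ has spectral radius below one, and
$$c^{\rm in}=gu,\qquad g=\sum_{l\ge1}P^l.\tag{3}$$

The following definitions are used throughout.

*Maximum outlet concentration rule:* Minimize $W$ subject to (1) and
$$\sum_iF_{ij}b_i\le F_ja_j,\qquad \sum_iF_{ij}b_i+L_j\le F_jb_j\qquad\forall j.\tag{4}$$
This is an LP, because (4) already forces $F_j>0$. Its value is denoted $W^{\rm LP}$. Every solution is a feasible network. Indeed, $Pb+u\le b$ gives $c=\sum_{l\ge0}P^lu\le b$, and then $Pc\le Pb\le a$.

*Limiting data:* Each process has a flowrate $f_j$ with $L_j=f_j(b_j-a_j)$. This is the form of the data of Wang and Smith (1994).

*Class $\mathcal P(\gamma)$, for $0<\gamma<1$:* The plants in which each process has a flowrate $f_j$ with
$$(1-\gamma)f_jb_j\le L_j\le f_j(b_j-a_j).\tag{5}$$
A plant with limiting data is in $\mathcal P(\gamma)$ exactly when $a_j\le\gamma b_j$ for all $j$.

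*Key ratio:* Following Savelski and Bagajewicz (2003), the component base fresh water is $L_{js}/b_{js}$, for $b_{js}>0$. Its largest value $G_j$ belongs to the key component. The key ratio $\kappa$ is the smallest number with $G_jb_j\le\kappa L_j$ for all $j$. It is infinite if some process tolerates a contaminant of which it picks up none.

We write $x_+=\max\{x,0\}$, $\rho=1/(1-\gamma)$, $\beta=\rho-1$, $K=\lceil\rho\rceil$ and
$$h(\gamma)=\sum_{q=0}^{K-1}\Big(1-\frac q\rho\Big)=\frac{\rho+1}2+\frac{(K-\rho)(1-K+\rho)}{2\rho}.\tag{6}$$
Thus $h=1+\gamma$ for $\gamma\le1/2$, and $h=3\gamma$ for $1/2\le\gamma\le2/3$.

## 3. Worst-case performance

The results are stated as three theorems. We first record a bypass argument of the kind used by Savelski and Bagajewicz (2003).

**Lemma 1.** *If $L_j\le f_j(b_j-a_j)$ for all $j$, every feasible network can be replaced by a feasible one with $F_j\le f_j$ for all $j$ and no larger consumption.*

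**Proof.** Take the processes one at a time. Delete the local recycle of $j$. If still $F_j>f_j$, let only the fraction $t=f_j/F_j$ of each incoming stream pass through $j$. Send the rest directly to the destinations of $j$, in the original proportions.

The inlet concentration of $j$ is unchanged, and its outlet becomes $c_j^{\rm in}+L_j/f_j\le b_j$. Each destination receives the same amount of water, with mean concentration $c_j^{\rm in}+tL_j/f_j=c_j$. Hence no other throughput or concentration changes. Fresh water that would go straight to discharge is dropped. □

**Theorem 1.** (Exact Ratio in Terms of the Inlet Limits). *Every plant in $\mathcal P(\gamma)$ satisfies $W^*\le W^{\rm LP}\le h(\gamma)W^*$. The factor $h(\gamma)$ cannot be lowered, even for limiting data.*

**Proof.** *Part (A): The bound.* Take a feasible network with consumption $W$. By Lemma 1 we may assume $F_j\le f_j$, so (5) gives $b\le\rho u$. Define
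$$\bar P=\sum_{l=1}^K\alpha_lP^l,\qquad \alpha_l=\frac1\rho\ \ (l<K),\qquad\alpha_K=1-\frac{K-1}\rho .$$
Keep the throughputs $F_j$ and use the flows $\bar F_{ij}=F_j\bar P_{ji}$.

The balances (1) say that $P\mathbf 1\le\mathbf 1$ and $F^\top P\le F^\top$. The matrix $\bar P$ is an average of powers of $P$, so it has both properties and defines a network. Since $\alpha_l\le1/\rho$, Eq. (3) gives
$$\bar Pb\le\sum_{l\ge1}P^lu=c^{\rm in}\le a,\qquad \bar Pb+u\le c\le b.$$
These are the constraints (4). Finally,
$$F^\top(\mathbf 1-P^l\mathbf 1)=\sum_{r=0}^{l-1}F^\top P^r(\mathbf 1-P\mathbf 1)\le lW.$$
The new consumption is therefore at most $W\sum_ll\alpha_l=h(\gamma)W$.

*Part (B): Sharpness.* Take $K$ processes, $K$ contaminants and a number $M\ge K/\gamma$. Put $L=b-a$, with
$$(a_{js},b_{js})=\begin{cases}(\beta,\ \rho),&j<s,\\ (s-1,\ M),&j=s,\\ (b_{j-1,s},\ b_{j-1,s}/\gamma),&j>s.\end{cases}$$
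Send one unit of water through $1,\dots,K$ in series. The inlet concentration of $s$ is $j-1\le K-2\le\beta$ for $j<s$, and it equals its limit for $j\ge s$. Hence $W^*\le1$.

All outlet limits are at least $\rho$. So (4), written for process $s$ and contaminant $s$, gives $\rho(F_s-w_s)\le(s-1)F_s$ and $F_s\ge1-K/M$. Adding the resulting bounds on $w_s$ gives $W^{\rm LP}\ge(1-K/M)h(\gamma)$. Let $M\to\infty$. □

**Remark.** The new network draws water from the last $K$ stages of each reuse chain, instead of only the last one. This keeps the overestimates of the outlets from accumulating.

**Theorem 2.** (Exact Ratio in Terms of the Key Components). *Every plant with finite key ratio $\kappa$ satisfies $W^{\rm LP}\le2\kappa W^*$, whatever its inlet limits. For no $\kappa\ge1$ can the factor $2\kappa$ be lowered.*

**Proof.** *Part (A): The bound.* Take a feasible network with consumption $W$. Put $r_j=F_j/G_j$, $R=2\kappa$ and
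$$\Gamma={\rm diag}(r)(P-I),\qquad S_t=e^{t\Gamma}\ge0,\qquad\bar P=\frac1R\int_0^RS_t\,dt.$$
We have $G^\top\Gamma=-d^\top$ and $(-\Gamma\mathbf 1)_j=w_j/G_j$. Therefore $G^\top S_t\le G^\top$, $S_t\mathbf 1\le\mathbf 1$, and
$$G^\top(\mathbf 1-S_t\mathbf 1)=\int_0^tG^\top S_\tau(-\Gamma\mathbf 1)\,d\tau\le tW.$$
The throughputs $2G_j$ and flows $\bar F_{ij}=2G_j\bar P_{ji}$ thus form a network with consumption at most $RW$.

Next, $(-\kappa\Gamma c)_j=\kappa L_j/G_j\ge b_j$. Hence, for every $t$,
$$\int_0^tS_\tau b\,d\tau\le\kappa(c-S_tc)\le\kappa c.\tag{7}$$
This gives $\bar Pb\le b/2$. Since $L_j\le G_jb_j$, the second constraint in (4) holds.

For the first constraint, use the identity
$$(S_t)_{ji}=e^{-tr_j}I_{ji}+\int_0^tr_je^{-\tau r_j}(PS_{t-\tau})_{ji}\,d\tau .$$
Put $\pi_j=R^{-1}\int_0^Re^{-tr_j}dt$, so that $\pi_j\le\bar P_{jj}$. By (7),
$$(\bar Pb)_j-\pi_jb_j\le\tfrac12(1-e^{-Rr_j})\,c_j^{\rm in}\le(1-\pi_j)a_j .$$
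The last step uses the concavity of $1-e^{-tr_j}$. Now subtract $2G_j\pi_j$ from the local recycle and from the throughput of $j$. The first constraint in (4) then holds, while the second constraint and the consumption are unaffected.

*Part (B): Sharpness.* Now let $0<R<2\kappa$. Choose $\delta\le1/2$ with $R/\delta$ a positive integer and $R\le2\kappa(1-\delta)$. Take $T\ge2$ processes and $T$ contaminants, with $a=b$ and
$$b_{js}=\begin{cases}(R-(s-j)\delta)_+,&j\le s,\\2^{j-s}R,&j>s,\end{cases}\qquad L_{js}=\begin{cases}\delta R,&j=s,\\ \delta b_{js}/\kappa,&j\ne s.\end{cases}$$
The key ratio is $\kappa$. Send one unit of water through the processes in series. For $j<s$ we get $c_{js}\le b_{js}(b_{js}+\delta)/(2\kappa)\le(1-\delta)b_{js}$. Hence $c_{ss}\le R$, and for $j>s$ we get $c_{js}\le b_{j-1,s}+\delta b_{js}\le b_{js}$. So $W^*\le1$.

For all $i$ and $s$ we have $b_{is}\ge R-(s-i)\delta$. The second constraint in (4), for process $s$ and contaminant $s$, therefore gives $\delta R\le Rw_s+\delta\sum_iF_{is}(s-i)$. By (1),
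$$\sum_{i,s}F_{is}(s-i)=\sum_ss\,(d_s-w_s)\le TW.\tag{8}$$
Hence $W^{\rm LP}\ge T\delta R/(R+T\delta)$, which tends to $R$ as $T\to\infty$. □

The plants that show sharpness are easy to solve by inspection, so one might expect a more careful procedure to do better than the LP. The next theorem limits all such procedures.

**Theorem 3.** (Limit of Polynomial-Time Procedures). *Fix a rational $\gamma\in(0,1)$, put*
$$h_0(\gamma)=\begin{cases}h(\gamma),&\gamma\le3/5,\\ 1/\ln(1+e/\rho),&\gamma>3/5,\end{cases}$$
*and fix $h'<h_0(\gamma)$. There is a polynomial-time construction that turns a 3-CNF formula $\varphi$ into an integer $N$ and a plant in $\mathcal P(\gamma)$, with limiting data and $\kappa\le\rho$, such that*
$$W^*\le N\ \text{ if }\varphi\text{ is satisfiable},\qquad W^*\ge h'N\ \text{ otherwise}.$$

A process can do better than the LP assumes only if its outlet is cleaner than its limit in the contaminants that matter to its receivers. In the construction, finding a blend with this property amounts to satisfying $\varphi$.

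We use the Label Cover theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form):

> For every $\delta>0$ there are finite sets $\Sigma$ and $B$ and a polynomial-time construction that turns $\varphi$ into a biregular bipartite graph with sides $U$ and $V$, with a map $\pi_{xv}:\Sigma\to B$ on each edge $xv$. A labeling of $U$ by $\Sigma$ and of $V$ by $B$ satisfies the edge if $\pi_{xv}$ sends the label of $x$ to the label of $v$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\delta$ of the edges.

The next lemma puts this in matrix form. Its device of hiding a vertex in a tuple is related to the fortification of Moshkovitz (2014). We write $|\xi|$ for the sum of the entries of $\xi\ge0$.

**Lemma 2.** *For every $\varepsilon>0$ there are finite sets $A$ and $B$, depending only on $\varepsilon$, and a polynomial-time construction that turns $\varphi$ into sets $Q,V$ and a nonnegative rational matrix $J$, with rows $Q\times A$ and columns $V\times B$, such that:*

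*(a) For every map $\alpha:Q\to A$ and every column $y$, $\ \sum_qJ((q,\alpha(q)),y)\le|Q|$.*

*(b) If $\varphi$ is satisfiable, there are maps $\alpha^*:Q\to A$ and $\sigma^*:V\to B$ with $J((q,\alpha^*(q)),(v,\sigma^*(v)))=0$ for all $q,v$.*

*(c) Suppose $\varphi$ is not satisfiable. Let $\xi\ge0$ satisfy $\sum_\alpha\xi(q,\alpha)\le1/|Q|$ for all $q$. Let $C\ge1$, and let $\zeta$ satisfy $0\le\zeta(y)\le C/|V|$ and $|\zeta|\le1$. Then*
$$\sum_y\zeta(y)\big(|\xi|-(\xi J)(y)\big)_+\le C\varepsilon .$$

**Proof.** Take $\delta=\varepsilon^2/16$ and an integer $D\ge(2|B|/\varepsilon)^2$. Put $Q=U^D$ and $A=\Sigma^D$. Draw $\mathbf q\in Q$ and $i\in\{1,\dots,D\}$ uniformly and independently, and then a uniform neighbor $\mathbf v$ of $\mathbf q_i$. The edge $\mathbf q_i\mathbf v$ and the vertex $\mathbf v$ are both uniform. Define
$$J((q,\alpha),(v,\sigma))=|Q|\,\Pr\big[\mathbf q=q,\ \pi_{q_iv}(\alpha_i)\ne\sigma\ \big|\ \mathbf v=v\big].$$
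Property (a) holds because the events $\mathbf q=q$ are disjoint. Property (b) follows by applying a satisfying labeling coordinatewise.

For (c), put $M(q)=|Q|\sum_\alpha\xi(q,\alpha)\le1$. Given $\mathbf q$, and independently of $i$ and $\mathbf v$, draw $\alpha$ with probability $|Q|\xi(\mathbf q,\alpha)$ and draw nothing with probability $1-M(\mathbf q)$. Let $Y(v,\sigma)$ be the probability, given $\mathbf v=v$, that an $\alpha$ is drawn and $\pi_{\mathbf q_iv}(\alpha_i)=\sigma$. Then
$$(\xi J)(v,\sigma)=\bar M(v)-Y(v,\sigma),\qquad \bar M(v)=\sum_\sigma Y(v,\sigma)=\mathbb E[M(\mathbf q)\mid v].$$

Given $\mathbf q_i$, the label $\alpha_i$ is independent of $\mathbf v$. It therefore defines a randomized labeling of $U$, and so $\mathbb E\max_\sigma Y(\mathbf v,\sigma)\le\delta$. At most a fraction $\sqrt\delta$ of the vertices $v$ have $\max_\sigma Y(v,\sigma)>\sqrt\delta$. These contribute at most $C\sqrt\delta$ to $\sum\zeta Y$, and the others at most $\sqrt\delta$. Thus $\sum\zeta Y\le C\varepsilon/2$.

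For each fixed coordinate $l$, put $M_l(x)=\mathbb E[M(\mathbf q)\mid\mathbf q_l=x]-|\xi|$. The functions $M_l(\mathbf q_l)$ are projections of $M$ on mutually orthogonal subspaces, so $\sum_l\mathbb EM_l^2\le1$. Since $\bar M(v)-|\xi|=\mathbb E[M_i(\mathbf q_i)\mid v]$, we get $\mathbb E(\bar M-|\xi|)^2\le1/D$. Hence
$$\sum_{v,\sigma}\zeta(v,\sigma)\,\big|\bar M(v)-|\xi|\big|\le C|B|/\sqrt D\le C\varepsilon/2.$$
Adding the two estimates proves (c). □

**Proof of Theorem 3.** Part (A) builds the plant and Part (B) treats satisfiable formulas. Parts (C) and (D) treat unsatisfiable ones.

*Part (A): The plant.* Let $T$ be a large constant, to be fixed in Part (D), and put $\varepsilon=\beta^{-1}(2T)^{-T}$. For $t=T,T-1,\dots,1$, in this order, put
$$C_t=\gamma^{-T}\prod_{t'>t}|A_{t'}||B_{t'}|$$
and apply Lemma 2 with error $\varepsilon/(T^2C_t)$ to obtain $Q_t,A_t,V_t,B_t,J_t$. The numbers $C_t$ do not depend on $\varphi$.

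For $t<T$ let $X_t=(V_t\times B_t)\times(Q_{t+1}\times A_{t+1})$, and identify this set with a cyclic group. The processes form $T$ layers, each a copy of $X_1\times\dots\times X_{T-1}$. Let $N$ be the size of a layer, so $n=NT$.

For each $x\in X_t$, draw an *arc* of type $x$ from every process of layer $t$ to the process of layer $t+1$ obtained by adding $x$ to coordinate $t$. The two halves of $x$ are the *tail label* and the *head label* of the arc. Each process of layer $t$ has one outgoing arc of each type in $X_t$, and each process of layer $t+1$ has one incoming arc of each type. This is a butterfly graph, so any two processes are joined by at most one directed path. The arcs only serve to define the data; all pipes remain allowed.

Write $j\prec k$ if a path leads from $j$ to $k\neq j$. For that path:

- $\ell(j,k)$ is its length;
- ${\rm out}(j,k)$ is the tail label of its first arc;
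- ${\rm in}(j,k)$ is the head label of its last arc;
- $\mu(j,k)$ is the product of the weights of its arcs, where an arc leaving layer $t$ has weight $\mu_t=1/(|V_t||Q_{t+1}|)$.

For $j$ in layer $t$ we write $J_j=J_t$.

A *profile* is a nonnegative rational sequence $p(1),p(2),\dots$ with sum one and
$$\hat p(l):=\beta p(l)-\sum_{l'>l}p(l')\ge0\qquad\forall l .$$
Part (D) specifies one or two profiles, one of them called $\omega$. For each of them and for $i\prec k$, define, by recursion on the layer of $k$,
$$\psi^{k,p}(i)=p(\ell(i,k))+\sum_{i\prec j\prec k}\hat p(\ell(j,k))\,J_j\big({\rm in}(i,j),{\rm out}(j,k)\big)\,\psi^{j,\omega}(i).\tag{9}$$

There are two kinds of contaminant. For both, $L=b-a$, so the data are limiting with $f_j=1$.

- *Tracer $j$*, one for each process. At $j$, $(a,b)=(0,1)$. At each $k\succ j$, $b=\gamma^{-\ell(j,k)}\mu(j,k)$ and $a=\gamma b$. Elsewhere $a=b=0$.
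- *Test $(k,p,q)$*, one for each process $k$ in a layer $t\ge2$, each chosen profile $p$ and each $q\in Q_t$. Let $\mathcal A=\{i\prec k:{\rm in}(i,k)\in\{q\}\times A_t\}$. At $i\in\mathcal A$, $a=\beta\psi^{k,p}(i)$. At $k$, $a=1/|Q_t|$. At any other process, $a$ is the largest $b$ among its in-neighbors, or zero in layer 1. Everywhere $b=a/\gamma$.

The load of test $(k,p,q)$ is $\psi^{k,p}$ on $\mathcal A$. By uniqueness of paths, it is zero at every other $i\prec k$.

We have $a\le\gamma b$ and $G_j=1$, so the plant is in $\mathcal P(\gamma)$ and $\kappa\le\rho$. Since $T$ is constant, the construction takes polynomial time.

*Part (B): If $\varphi$ is satisfiable, then $W^*\le N$.* Call an arc *active* if its labels have the form $(v,\sigma_t^*(v))$ and $(q,\alpha_{t+1}^*(q))$. Give one unit of fresh water to each process of layer 1, and send $\mu_t$ along each active arc leaving layer $t$. Every throughput is one and $W=N$. As $L=b-a$, only the inlet limits need checking, and we check them layer by layer.

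For tracer $j$, a process $k\succ j$ has exactly one in-neighbor $i$ that can carry the tracer. If $i$ lies in layer $t$, it delivers at most $\mu_tb_i=a_k$. No other process receives any.

For test $(k,p,q)$, the limits outside $\mathcal A\cup\{k\}$ hold by their definition. In this network $g_{ki}=\mu(i,k)$ if the path from $i$ to $k$ is active, and $g_{ki}=0$ otherwise. On an active path, Lemma 2(b) reduces (9) to $\psi^{k,p}(i)=p(\ell(i,k))$. Each active arc into $k$ therefore contributes at most $\mu_{t-1}\sum_lp(l)=\mu_{t-1}$ to $\sum_ig_{ki}\psi^{k,p}(i)$. There are $|V_{t-1}|$ such arcs for each $q$, so
$$\sum_{i:\ {\rm in}(i,k)=(q,\alpha_t^*(q))}g_{ki}\,\psi^{k,p}(i)\le1/|Q_t|.\tag{10}$$
This is the limit at $k$. The limits on $\mathcal A$ follow from
$$\sum_{i\prec j}g_{ji}\,\psi^{k,p}(i)\le\beta\,\psi^{k,p}(j)\qquad(j\prec k),\tag{11}$$
which we prove by induction on the layer of $k$.

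Put $l=\ell(j,k)$ and insert (9) on the left of (11), calling its intermediate process $j'$. Only processes $i$ with an active path to $j$ contribute, and $j'$ lies on the path from $i$ through $j$ to $k$.

- The terms $p(\ell(i,k))$ add up to at most $\sum_{l'>l}p(l')$.
- The terms with $j'\prec j$ vanish by Lemma 2(b), because both arcs at $j'$ are active.
- The terms with $j'=j$ add up to at most $\hat p(l)$, by (10) for $(j,\omega)$ and Lemma 2(a).
- For $j\prec j'\prec k$ we have ${\rm in}(i,j')={\rm in}(j,j')$. By (11) for $(j',\omega)$, these terms add up to at most $\beta$ times the term of $j'$ in $\psi^{k,p}(j)$.

The first and third bounds add up to $\beta p(l)$, which proves (11).

*Part (C): An inequality for unsatisfiable $\varphi$.* Take any feasible network. Tracer $j$ forces $F_j\ge1$, so by Lemma 1 we may assume $F_j=1$ for all $j$. By (3), the inlet concentration of tracer $j$ at $k$ is at least $g_{kj}$. Hence
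$$g_{kj}=0\ \text{ unless }j\prec k,\qquad g_{kj}\le\gamma^{-T}\mu(j,k)\ \text{ if }j\prec k.\tag{12}$$
Every pipe thus leads to a later layer, and in particular $W\ge N$.

The entry $g_{kj}$ is the fraction of the intake of $k$ that has passed through $j$. Since the throughputs are equal, it is also the fraction of the outlet of $j$ that reaches $k$. Counting only the routes through $j$ gives $g_{ki}\ge g_{kj}g_{ji}$.

For each head label $x$ define
$$\xi_k^p(x)=\sum_{i:\ {\rm in}(i,k)=x}g_{ki}\psi^{k,p}(i),\qquad\theta_k^p=|\xi_k^p|,\qquad\theta_k=\theta_k^\omega .$$
These are zero in layer 1. For $k$ in layer $t$, the inlet limit of test $(k,p,q)$ gives $\sum_\alpha\xi_k^p(q,\alpha)\le1/|Q_t|$. Hence $0\le\theta_k^p\le1$. From (9),
$$\theta_k^p\ge\sum_{j\prec k}g_{kj}\Big[p(\ell(j,k))+\hat p(\ell(j,k))\,(\xi_j^\omega J_j)({\rm out}(j,k))\Big].$$
Since $0\le\hat p\le\beta$, it follows that
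$$\theta_k^p+E_k\ge\sum_{j\prec k}g_{kj}\big[p(\ell(j,k))+\hat p(\ell(j,k))\,\theta_j\big],\tag{13}$$
where
$$E_k=\beta\sum_{j\prec k}g_{kj}\Big(\theta_j-(\xi_j^\omega J_j)({\rm out}(j,k))\Big)_+ .$$

To bound these errors, fix $j$ in layer $t$ and a length $l$. Let $\zeta(y)$ be the sum of $g_{kj}$ over the $k$ with $\ell(j,k)=l$ and ${\rm out}(j,k)=y$. Water visits a layer at most once, so $|\zeta|\le1$.

The weights of the first arcs with tail label $y$ add up to $|A_{t+1}|/|V_t|$. The weights of all arcs leaving a process of a later layer $t'$ add up to $|B_{t'}||A_{t'+1}|$. So (12) gives $\zeta(y)\le C_t/|V_t|$. By Lemma 2(c), the pair $(j,l)$ contributes at most $\beta\varepsilon/T^2$ to $\sum_kE_k$. There are at most $NT^2$ such pairs, so
$$E:=\sum_kE_k\le N(2T)^{-T}.\tag{14}$$

*Part (D): Consumption for unsatisfiable $\varphi$.* Let $\Phi_l$ be the total flow in pipes that advance $l$ layers. Then $\sum_l\Phi_l=n-W$. Applying (8) to layer numbers gives $\sum_ll\Phi_l\le TW$. Therefore
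$$(T+K)\,W\ge Kn-\sum_{l<K}(K-l)\Phi_l .\tag{15}$$
Below, $\sum^{(l)}$ denotes a sum over the $j$ with $\ell(j,k)=l$. We also use $\sum_kP_{kj}\le1$.

*Case I: $\gamma\le1/2$.* Here $K=2$ and $\beta\le1$. Choose $\omega=(1,0,\dots)$. Then (13) reads
$$\theta_k+E_k\ge{\sum}^{(1)}P_{kj}\big[\rho-\beta(1-\theta_j)\big].$$
Adding over $k$,
$$\rho\Phi_1\le\sum_k\big[\theta_k+\beta(1-\theta_k)\big]+E\le n+E.$$
By (15), $(T+2)W\ge(1+\gamma)NT-N$. For large $T$ this gives $W\ge h'N$.

*Case II: $1/2<\gamma\le3/5$.* Here $K=3$ and $1<\beta\le3/2$. Choose the profiles $(1,0,\dots)$ and $\omega=(\frac12,\frac12,0,\dots)$. Inequality (13) for the first profile gives
$$\eta_k:={\sum}^{(1)}P_{kj}(1+\beta\theta_j)\le1+E_k .$$
For $\omega$ we have $2\hat\omega(1)=\beta-1$ and $2\hat\omega(2)=\beta$. Also $g=P+P^2$ on pairs at distance two. Doubling (13) for $\omega$ and adding $\eta_k$ gives
$$2\theta_k+\eta_k+2E_k\ge{\sum}^{(1)}P_{kj}\big[2+(2\beta-1)\theta_j+\eta_j\big]+{\sum}^{(2)}P_{kj}\big[1+\beta\theta_j\big].$$
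Put $\Delta_j=(2\beta-1)(1-\theta_j)+(1+E_j-\eta_j)\ge0$. The first bracket is at least $2\rho-\Delta_j$. The second is at least $\rho-\Delta_j$, because $\beta\le2\beta-1$. Adding over $k$ and using $2\beta-1\le2$,
$$\rho(2\Phi_1+\Phi_2)\le\sum_k\big[1+2\theta_k+(2\beta-1)(1-\theta_k)+3E_k\big]\le3n+3E.$$
By (15), $(T+3)W\ge3\gamma NT-3N$. For large $T$ this gives $W\ge h'N$.

*Case III: $\gamma>3/5$.* Choose a rational $x\in[2,3]$ so close to $e$ that $\ln x/\ln(1+x/\rho)>h'$. Put $\lambda=1/(1+x/\rho)$ and $\omega(l)=(x/\rho)\lambda^l$. This is a profile, with $\hat\omega(l)=(\gamma x-1)\lambda^l$. Define
$$z_j=\frac{x/\rho+(\gamma x-1)\theta_j}{x-1},\qquad H_{kj}=(x-1)\lambda^{\ell(j,k)}g_{kj},\qquad Z=\sum_{r=0}^{T-1}H^r,$$
with $H_{kj}=0$ unless $j\prec k$. Then $\max\{\theta_j,1/\rho\}\le z_j\le1$.

Let $\mathbf E$ be the vector of the $E_k$. Inequality (13) gives $z\ge Hz-\mathbf E$, and iteration gives $z\ge H^rz-Z\mathbf E$ for $r<T$. Adding over $r$,
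$$T\,\mathbf 1+T\,Z\mathbf E\ge Z\mathbf 1/\rho .\tag{16}$$

Let $\nu_k$ be the number of processes that a random parcel of water entering $k$ has already visited. Then $(g^r\mathbf 1)_k=\mathbb E\binom{\nu_k}r$. Since $H^r\ge\lambda^T(x-1)^rg^r$, we get $(Z\mathbf 1)_k\ge\lambda^T\,\mathbb E\,x^{\nu_k}$. Moreover $d^\top=\mathbf 1^\top(I-P)$, so
$$\sum_kd_k(1+\mathbb E\nu_k)=d^\top(I+g)\mathbf 1=n.$$

The column sums of $H$ are at most $2T$, so those of $Z$ are at most $(2T)^T$. As $d_k\le1$, (14) gives $d^\top Z\mathbf E\le N\le W$. Multiplying (16) by $d^\top$ and applying Jensen's inequality,
$$2TW\ge\rho^{-1}\lambda^T\,W\,x^{\,n/W-1}.$$
Since $n=NT$, this means
$$\frac NW\le\frac{\ln(1+x/\rho)}{\ln x}+\frac{\ln(2\rho xT)}{T\ln x}.$$
For large $T$ this gives $W\ge h'N$.

In all three cases $T$ depends only on $\gamma$ and $h'$. □

**Corollary 1.** *Assume P ≠ NP, and consider polynomial-time procedures that approximate $W^*$ within a constant ratio for any number of contaminants.*

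*(a) On plants with limiting data in $\mathcal P(\gamma)$, $\gamma\le3/5$, the best ratio is exactly $h(\gamma)$. The maximum outlet concentration rule attains it.*

*(b) On the same class with $\gamma>3/5$, the best ratio lies between $(2/e)h(\gamma)$ and $h(\gamma)$.*

*(c) On plants with key ratio at most $\kappa$, the best ratio lies between $\kappa/e$ and $2\kappa$.*

**Proof.** The upper bounds are Theorems 1 and 2. By Theorem 3, a ratio below $h_0(\gamma)$ would decide satisfiability. Irrational parameters follow by continuity, since the classes are nested. This proves (a).

For (b), we have $\rho>5/2$, so (6) gives $h\le\rho/2+0.55$. The inequality $\ln(1+y)\le y(6+y)/(6+4y)$, valid for $y\ge0$, gives $h_0\ge\rho/e+3/(6+e/\rho)\ge\rho/e+0.42$. Hence $h\le(e/2)h_0$.

Part (c) is trivial for $\kappa\le e$. Otherwise take $\rho=\kappa$ and use $h_0\ge\rho/e$. □

**Example.** Consider the three-process, three-contaminant plant of Wang and Smith (1994), as tabulated by Savelski and Bagajewicz (2003). Its data are limiting, with $f=(45,34,56)$ ton/h. The largest ratio of an inlet limit to an outlet limit is $120/220$. The plant thus belongs to $\mathcal P(6/11)$, a class covered by Corollary 1(a), with $h=18/11$.

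The following flows, in ton/h, satisfy (4):
$$F=(45,\ 34,\ 54.831),\qquad F_{12}=25.49,\qquad F_{13}=2.668,\qquad F_{32}=0.067.$$
They use 105.61 ton/h of fresh water, against a reported minimum of 105.6 ton/h. On a particular plant the rule can therefore be much better than its worst case.

## 4. Conclusions

The worst-case cost of treating every component as if it reached its maximum outlet concentration has been determined. It is a factor $h(\gamma)$ on the class $\mathcal P(\gamma)$, and a factor $2\kappa$ on plants with key ratio $\kappa$. Neither bound depends on the number of processes or contaminants. For $\gamma\le3/5$, no further necessary condition or design rule can give a polynomial-time procedure with a better constant guarantee, unless P = NP.

For $\gamma>3/5$ a factor of at most $e/2$ remains between the upper and lower bounds. The hard plants contain zero limits and a number of contaminants that grows with their size, so Theorem 3 makes no claim for a fixed number of contaminants.

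## Notation

| Symbol | Meaning |
|---|---|
| $a_j,\ b_j$ | maximum inlet and outlet concentrations |
| $c_j^{\rm in},\ c_j$ | actual inlet and outlet concentrations |
| $F_{ij},\ F_j,\ f_j$ | reuse flowrate, throughput, limiting flowrate |
| $G_j$ | base fresh water of the key component |
| $L_j$ | contaminant loads |
| $w_j,\ d_j$ | fresh water intake, discharge |
| $W^*,\ W^{\rm LP}$ | minimum consumption, consumption given by the rule |
| $\gamma,\ \kappa$ | bound on the inlet-to-outlet ratio, key ratio |
| $\rho,\ \beta$ | $1/(1-\gamma)$ and $\gamma/(1-\gamma)$ |
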